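\documentclass[english]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{conjecture}[thm]{Conjecture}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\er}{\mathcal{E}}
\newcommand{\Fi}{\mathcal{J}}
\newcommand{\dis}{\mathcal{D}}
\newcommand{\tO}{\widetilde{O}}

\begin{document}

\title{Reducing Sampling to Centering:\\
$n^{2+o(1)}$ Membership Queries for Centered Polytopes\\ with $2^{n^{o(1)}}$ Facets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
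Let $K\subset\R^n$ be a polytope in arbitrary position, given by a membership oracle, whose number of facets and ratio of outer to inner radius are at most $2^{n^{o(1)}}$. We show that if $K$ is symmetric about a known point, or if its centroid is known, then a nearly uniform point of $K$ can be generated with $n^{2+o(1)}$ queries and no warm start. This matches Vempala's lower bound, which holds for symmetric parallelepipeds, and improves on the $\tO(n^3)$ bound obtained through isotropic rounding. Without a known center, $n^{2.5+o(1)}$ queries suffice once, after which each sample costs $n^{2+o(1)}$. The algorithm never estimates a covariance matrix. It rounds the polytope using the facet normals met by a polylogarithmic number of random walks. The analysis rests on two recent theorems: the centered logarithmic Brunn--Minkowski inequality and the log-Sobolev inequality for subgaussian logconcave measures.
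\end{abstract}

\section{Introduction}

Drawing a uniform point from a convex body is the basic step of randomized volume computation \cite{DFK91}. For polytopes it is also an end in itself, for example in the study of metabolic networks \cite{HCTFV17}. Its complexity is usually measured in the membership oracle model, where an algorithm knows an inner and an outer ball and may ask whether a point lies in the body.

Random walks produce a sample with $\tO(n^2)$ queries\footnote{$\tO$ and $\widetilde\Omega$ hide logarithmic factors in the dimension, the ratio of radii and the inverse error.} if the body is in isotropic position and a warm start is available \cite{KLS97,KVZ24}. Arranging these two conditions has always cost more than the walk. Table~\ref{tab} shows the progress. Jia, Laddha, Lee and Vempala \cite{JLLV} observed that rounding can begin with very few samples, since a small sample already exposes the long axes of a body. Liu, Peng, Stepin and Tang \cite{LPST26} combined this idea with a kinetic sampler and reached $\tO(n^3)$. Both algorithms end by estimating a covariance matrix from about $n$ samples. Moreover, $\widetilde\Omega(n^3)$ queries are necessary for isotropic position, which includes locating the centroid, even for polytopes with polynomially many facets \cite{LPST26}.

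\begin{table}[h]
\centering
\begin{tabular}{|l|l|c|}
\hline
Authors & Input & Queries\\
\hline\hline
Kannan--Lov\'asz--Simonovits \cite{KLS97} & any convex body & $n^5$\\ \hline
Lov\'asz--Vempala \cite{LV06} & any convex body & $n^4$\\ \hline
Jia--Laddha--Lee--Vempala \cite{JLLV} & any convex body & $n^{3.5}$\\ \hline
Liu--Peng--Stepin--Tang \cite{LPST26} & any convex body & $n^3$\\ \hline
Kook--Vempala \cite{KV26} & near-isotropic & $n^{2.5}$\\ \hline
This paper & centered polytope, $2^{n^{o(1)}}$ facets & $n^{2+o(1)}$\\ \hline\hline
Vempala \cite{Vem26} (lower bound) & symmetric parallelepiped & $n^2$\\ \hline
\end{tabular}
\caption{\label{tab}Membership queries for the first random point, up to logarithmic factors.}
\end{table}

For sampling itself the best lower bound is $\Omega(n^2/\log^2n)$, due to Vempala \cite{Vem26}. His hard instances are symmetric polytopes, so their center is known and the difficulty lies in their shape. With $m$ facets, one can match this bound when $m=\tO(n)$ by learning the facets one at a time, at $\tO(n)$ queries each. For $m\ge n^2$ we know of no earlier bound below $\tO(n^3)$. Can a body in arbitrary position be sampled for about the price of one sample in isotropic position? We show that it can, for polytopes with a known center and subexponentially many facets.

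\subsection{Main results}

A point $z\in K$ is \emph{$\chi$-deep} if its distance to the hyperplane of each facet is at least $1/\chi$ times the distance of the centroid to that hyperplane. The centroid is $1$-deep, and so is the center of a symmetric polytope. In the statements below, $K\subset\R^n$ is a polytope with at most $m$ facets, given by a membership oracle. The algorithm knows $m$ and $x_0,r,R$ with $B(x_0,r)\subseteq K\subseteq B(0,R)$. We write $L_0=\log(2mnR/(r\varepsilon))$ for $0<\varepsilon<1/2$, and $D$ is any integer with $1\le D\le1+\log n$.

\begin{thm}[Sampling]\label{thm:main}
Given a $\chi$-deep point of $K$, a randomized algorithm outputs a point whose distribution is within total variation distance $\varepsilon$ of uniform on $K$. Its expected number of membership queries is
\[
n^{2+1/D}(\chi L_0)^{O(D)}.
\]
If $\chi L_0=n^{o(1)}$, a suitable choice of $D$ makes this $n^{2+o(1)}$.
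\end{thm}

The exponent $2$ is optimal by \cite{Vem26}. In the hard instances of \cite{LPST26} the origin is $O(1)$-deep, so on these instances sampling is cheaper than isotropic rounding by a factor of $n^{1-o(1)}$. Our algorithm uses a weaker kind of rounding, in which no axis is long and few axes are short.

\begin{thm}[Rounding]\label{thm:round}
If $K=-K$, then with $n^{2+1/D}L_0^{O(D)}$ membership queries one can find, with probability $1-\varepsilon$, a linear map $\mathsf T$ such that the uniform distribution on $\mathsf TK$ satisfies
\[
\Cov\preceq I,\qquad \tr(\Cov^{-1})\le nL_0^{O(1)}.
\]
\end{thm}

A deep point needs to be found only once, and it is cheaper to find than the centroid.

\begin{cor}[No known center]\label{cor:gen}
A $32$-deep point of $K$ can be found with probability $1-\varepsilon$ using $n^{2.5+1/D}L_0^{O(D)}$ expected membership queries. Hence, if $L_0=n^{o(1)}$, any $k\le2^{n^{o(1)}}$ nearly independent uniform points cost $n^{2.5+o(1)}+k\,n^{2+o(1)}$ expected queries.
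\end{cor}

We do not obtain these bounds for general convex bodies, and we do not improve the complexity of volume computation.

\subsection{Approach}

A walk of $n^2$ steps yields one new sample, which says little about a covariance matrix. Along the way it meets many facets, and at $\tO(n)$ queries per normal we can afford to learn about $n$ of them. The second moment of the normals is essentially a Fisher information matrix, or the ellipsoid of Lutwak, Yang and Zhang \cite{LYZ02}. Fisher information has been used as a preconditioner in MCMC \cite{Tit23}. To use it here we need three things.

First, the learned metric must not hide a long direction, even though the normals come from a walk far from equilibrium. We compare each quadratic form with the volume lost when the facets are pushed inward by a corresponding amount. The centered logarithmic Brunn--Minkowski inequality bounds this loss, and a transport argument transfers the bound to any distribution with small Fisher information (Lemma~\ref{lem:hwi}). The result is a metric that is correct up to an additive \emph{slack} $b$. Such a metric brings the walk to relative entropy well below $b$, and the normals seen there give a metric with slack $b/2$.

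Second, the metric must not create many short directions, since they make the walk expensive. The walk can stay confined in a direction only if the facets it meets carry information about its position in that direction. A facet carries at most $\log m$ nats, and this limits the number of short directions (Lemma~\ref{lem:short}).

Third, about $b$ directions may remain short. The walk repairs them as it goes, by adding normals to its own metric. This adaptivity biases the walk, but by no more than the description length of the updates, which is about $b\log m$. Running for a polylogarithmically longer time removes that much relative entropy.

The determinant potentials we use come from online optimization and row sampling \cite{HAK07,CMP16}. Bounding the bias of adaptive choices by their entropy is a familiar device \cite{RZ16}.

\section{Preliminaries}

For $H\succeq0$ we write $|v|_H^2=v^\top Hv$, and $W_H$ is the quadratic Wasserstein distance for this norm. Relative entropy is $\KL$, mutual information is $I(\cdot\,;\cdot)$, and Shannon entropy is $\mathsf H$. We often use the inequality
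\begin{equation}\label{eq:dv}
\E_\nu f\le\KL(\nu\|\pi)+\log\E_\pi e^f .
\end{equation}
A nonnegative logconcave random variable $Y$ with mean $1$ satisfies \cite{BP75}
\begin{equation}\label{eq:ifr}
\P(Y\le t)\le t,\qquad \P(Y\ge t)\le e^{1-t},\qquad \E Y^2\le2 .
\end{equation}

The next two theorems are from recent preprints. The first extends the symmetric case, which was conjectured in \cite{BLYZ12} and proved in \cite{OAI26a}.

\begin{thm}[\cite{LSX26}]\label{thm:logbm}
If $K_0,K_1$ are convex bodies with centroids at the origin and support functions $h_0,h_1$, then
\[
\vol\{x:\ u\cdot x\le\sqrt{h_0(u)h_1(u)}\ \text{ for all }u\}\ge\sqrt{\vol K_0\,\vol K_1}.
\]
\end{thm}

\begin{thm}[\cite{OAI26b}]\label{thm:lsi}
If $X$ has a logconcave density $\pi$ and $\log\E e^{\theta\cdot(X-\E X)}\le a^2|\theta|^2$ for all $\theta$, then $\pi$ satisfies a log-Sobolev inequality with constant $O(a^2)$. Consequently \cite{OV00}, $W_I^2(\nu,\pi)\le O(a^2)\KL(\nu\|\pi)$ for all $\nu$.
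\end{thm}

We also need two facts from information theory.

\begin{lem}[\cite{FMW16}]\label{lem:fmw}
For a logconcave density $\pi$ on $\R^d$ with differential entropy $h(\pi)$, and $0\le\xi\le1/2$, we have $\log\E_\pi e^{\xi(-\log\pi-h(\pi))}\le d\xi^2$.
\end{lem}

\begin{lem}[\cite{GSV05}]\label{lem:immse}
If $X$ has finite second moment and $y_s=\sqrt sX+g$ with $g$ an independent standard Gaussian, then $2I(X;y_{s_0})=\int_0^{s_0}\E|X-\E[X|y_s]|^2\,ds$.
\end{lem}

\paragraph{The target density.}
Until Section~\ref{sec:deep} we assume
\[
K=\{x:\ a_i\cdot x\le1,\ i\le m\},\qquad B(0,1)\subseteq K\subseteq B(0,R),\qquad -K\subseteq\kappa K,
\]
with $\kappa\ge1$ known. Let $\|x\|=\max_ia_i\cdot x$, and let $a(x)$ be the maximizing normal. We sample from
\[
\mu\propto e^{-F},\qquad F(x)=\tfrac n2\|x\|^2,\qquad \nabla F(x)=n\|x\|\,a(x).
\]
This is the distribution of $\rho U$, where $U$ is uniform on $K$ and $n\rho^2$ is an independent $\chi^2_{n+2}$ variable. A sample of $\mu$ gives a sample of $U$ by redrawing its radius. Put $\bar u=\E U$ and $\Sigma=\Cov(\mu)$. For $S\succ0$, let $\lambda_d(S)$ be the $d$-th largest eigenvalue of $\Sigma^{-1/2}S\Sigma^{-1/2}$. For a distribution $\nu$, define
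\[
\KL(\nu)=\KL(\nu\|\mu),\qquad
\Fi_S(\nu)=\E_\nu\Big|\nabla\log\frac{d\nu}{d\mu}\Big|_S^2,\qquad
G(\nu)=\frac1n\E_\nu\nabla F\nabla F^\top .
\]

\paragraph{The walk.}
We use the proximal sampler \cite{LST21,CCSW22} with step size $\eta=n^{-2}$. A \emph{proximal step} from $x$ in the metric $H=S^{-1}$ draws $y\sim N(x,\eta S)$ and then draws the next point from $\mu_y\propto\exp(-F-|\cdot-y|_H^2/2\eta)$. It preserves $\mu$. If $x\sim\nu$ and $\nu_y$ is the distribution of $x$ given $y$, the \emph{dissipation} of the step is $\dis=\E\,\KL(\nu_y\|\mu_y)$.

\begin{lem}\label{lem:prox}
The next point has a distribution $\nu'$ with $\KL(\nu')\le\KL(\nu)-\dis$ and $\Fi_S(\nu')\le2\dis/\eta$.
\end{lem}

\begin{proof}
Let $q$ and $\pi$ be the distributions of $y$ when $x\sim\nu$ and $x\sim\mu$. The chain rule gives $\KL(\nu)=\KL(q\|\pi)+\dis$, and data processing gives $\KL(\nu')\le\KL(q\|\pi)$. The function $d\nu'/d\mu$ is a Gaussian average of $dq/d\pi$, so Cauchy--Schwarz gives $\Fi_S(\nu')\le\E_q|\nabla\log(dq/d\pi)|_S^2$. This gradient is $H\Delta_y/\eta$, where $\Delta_y$ is the difference of the means of $\nu_y$ and $\mu_y$. Strong logconcavity of $\mu_y$ gives $|\Delta_y|_H^2\le2\eta\,\KL(\nu_y\|\mu_y)$.
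\end{proof}

\paragraph{Computational Model.}
We count oracle queries and allow real arithmetic. Let $L=\kappa+\log(mnR/\varepsilon)$, increased if necessary to exceed a large absolute constant, and let $\ell=L^3$. A quantity is \emph{negligible} if it is $e^{-\Omega(\ell)}$. The algorithm never makes more than $e^{L^2}$ random draws, so a union bound over negligible events remains negligible.

An \emph{evaluation} returns $\|x\|$ or one directional derivative of $F$. A normal $a(x)$ costs $n$ evaluations. Appendix~\ref{app:step} implements an evaluation with $L^{O(1)}$ membership queries, and a proximal step with evaluations. Except with negligible probability, these implementations can be coupled to give the same points as exact evaluations and exact steps. We analyze the exact version.

\section{Algorithm and Analysis}

The algorithm starts with a crude metric, in which every normal is short.

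\begin{lem}\label{lem:init}
With $n^2L^{O(1)}$ evaluations we can find, except with negligible probability, a matrix $H_0=R^{-2}I+\sum_{j\le J}a_{i_j}a_{i_j}^\top$ with $J=O(nL)$ and $\max_i|a_i|_{H_0^{-1}}\le2\ell$.
\end{lem}

\begin{proof}
Start from $R^{-2}I$. Repeatedly draw $g\sim N(0,H_0^{-1})$, and add $a(g)a(g)^\top$ if $\|g\|>\ell$. Stop after $\ell$ consecutive draws without an update. Except with negligible probability, no normal with $|a_i|_{H_0^{-1}}\le1$ ever has $a_i\cdot g>\ell$. Each update therefore doubles the determinant, so $2^J\le(1+JR^2)^n$. While some normal is longer than $2\ell$, each draw causes an update with probability at least $0.3$.
\end{proof}

The ellipsoid $E_0=\{|x|_{H_0}\le1/2\ell\}$ satisfies $E_0\subseteq K\subseteq\sqrt nL^{O(1)}E_0$. Let $b_0$ be the least power of two that is at least $nL^2$. The uniform distribution on $E_0$ then has density at most $e^{b_0}$ with respect to $\mu$.

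The algorithm has parameters $\Lambda=L^7$, $N=n^2T$ and $\Xi$. The analysis has two more, $\Gamma$ and $A$. The numbers $\Gamma,A,T,\Xi/n^4$ are fixed powers of $L$, chosen in this order, each large enough in terms of the earlier ones.

\begin{algorithm}[h]
\caption{Iterative Rounding}\label{alg:outer}
\begin{algorithmic}[1]
\State $H^{(0)}\gets H_0$, and $b_j\gets b_0/2^j$ for $0\le j\le j^*=\log_2b_0$.
\State Define $\mathsf{Source}(j)$: draw $x$ uniformly from $E_0$; for $i=0,\dots,j-1$, replace $x$ by the point returned by $\mathsf{Walk}(x,H^{(i)},b_i)$; return $x$.
\For{$j=0,\dots,j^*-1$}
\State Run $\mathsf{Walk}(\mathsf{Source}(j),H^{(j)},b_j)$ independently $\ell$ times, obtaining matrices $\widehat H^{[1]},\dots,\widehat H^{[\ell]}$.
\State $H^{(j+1)}\gets\frac{1}{4b_0}H_0+\frac1{16\Lambda}\big(\frac1\ell\sum_i(\widehat H^{[i]})^{-1}\big)^{-1}$.
\EndFor
\State \textbf{Return} $H^{(j^*)}$ and $\mathsf{Source}(j^*)$.
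\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{$\mathsf{Walk}(x_0,H,b)$}\label{alg:walk}
\begin{algorithmic}[1]
\State $H_1\gets H$ and $M\gets0$.
\For{$t=1,\dots,N$}
\State $S_t\gets H_t^{-1}$, $\widehat S_t\gets(H_t+M)^{-1}$, $H_{t+1}\gets H_t$.
\State Take a proximal step from $x_{t-1}$ to $x_t$ in the metric $H_t$. Write $a=a(x_t)$, $v=\nabla F(x_t)$.
\State Draw $\zeta\sim N(0,S_t)$ and $\widehat\zeta\sim N(0,\widehat S_t)$.
\State With probability $\min\{1,\frac b\Xi(v\cdot\zeta)^2\}$, set $H_{t+1}\gets H_t+aa^\top$, unless this has already been done $\Lambda b$ times. \Comment{active update}
\State With probability $\min\{1,\frac1{nN}(v\cdot\widehat\zeta)^2\}$, set $M\gets M+aa^\top/|a|^2_{\widehat S_t}$. \Comment{passive update}
\EndFor
\State \textbf{Return} $x_\tau$ for a uniformly random $\tau\le N$, and $\widehat H=H_{N+1}+M$.
\end{algorithmic}
\end{algorithm}

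The vector $a$ is computed only when an update occurs. Active updates change the metric of the walk. Passive updates only affect the matrix it returns.

\subsection{Metrics with slack}

For $Q\succeq0$, define the eroded polytope and its loss of volume by
\[
K_Q=\Big\{x:\ a_i\cdot x\le\sqrt{1-2|a_i|_Q^2}\ \text{ for all }i\Big\},\qquad
\er(Q)=\log\frac{\vol K}{\vol K_Q}.
\]
We set $\er(Q)=\infty$ if some $|a_i|_Q^2\ge1/2$. The function $\er$ is monotone, and it is convex by the Brunn--Minkowski inequality.

\begin{defn}
A matrix $H\succ0$ \emph{has slack $b$} if $\tr(QH)\le\er(Q)+b$ for all $Q\succeq0$.
\end{defn}

Adding $a_ia_i^\top$ to $H$ increases the slack by at most $1/2$. If $\er(Q)<\infty$, then also $Q\preceq R^2I$, because the convex hull of the $a_i$ contains $B(0,1/R)$. Hence $\tr(QH_0)\le b_0$ for every such $Q$.

The next two lemmas are proved in Appendix~\ref{app:geo}.

\begin{lem}\label{lem:erosion}
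There is an absolute constant $c>0$ with the following properties.
\begin{enumerate}
\item[(a)] If $\nu$ is a distribution on $K$ with mean $\bar u+\Delta$, then $\er(c\kappa^{-2}\Delta\Delta^\top)\le\KL(\nu\|\mathrm{Unif}(K))+1$.
\item[(b)] If $0\preceq Q\preceq\Sigma$, then $\er(c\kappa^{-2}Q)\le\tr(Q\Sigma^{-1})+1$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:transport}
Suppose $H$ has slack $b\ge1$. There is $\alpha=O(\kappa^2(1+b/n))$ such that $|x|_H^2\le\alpha n$ on $K$ and
\[
W_H^2(\nu_1,\nu_2)\le\alpha\big(\KL(\nu_1)+\KL(\nu_2)+b\big)\qquad\text{for all }\nu_1,\nu_2.
\]
If $b=1$, then also $\Sigma\preceq\alpha H^{-1}$ and $\KL(\nu)\le\alpha\Fi_{H^{-1}}(\nu)$ for all $\nu$.
\end{lem}

The following inequality controls both the convergence of the walk and the normals it sees. Its proof follows the transport proof of the HWI inequality \cite{OV00,CE02}, with the eroded polytope as the destination.

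\begin{lem}\label{lem:hwi}
Let $H=S^{-1}$, $b$ and $\alpha$ be as in Lemma~\ref{lem:transport}. For all $Q\succeq0$, $0<\xi\le1$ and $\nu$ with finite relative entropy,
\[
\tfrac12\KL(\nu)+\tr(QG(\nu))\le2\er(Q)+\xi b+\frac\alpha\xi\Fi_S(\nu).
\]
\end{lem}

\begin{proof}
Assume the right side is finite. Let $F_Q$ be $n/2$ times the squared gauge of $K_Q$, and let $\mu_Q\propto e^{-F_Q}$. Then $\int e^{-F_Q}=e^{-\er(Q)}\int e^{-F}$. Since $F_Q\ge F$, we have $\KL(\mu_Q)\le\er(Q)$. For $a=a(x)$, $t=\|x\|$ and any $z$,
\[
F_Q(z)\ge\frac n2\,\frac{(a\cdot z)_+^2}{1-2|a|_Q^2}\ge nt\,a\cdot z-\frac n2(1-2|a|_Q^2)t^2
=F(x)+\nabla F(x)\cdot(z-x)+\frac1n|\nabla F(x)|_Q^2 .
\]
Let $z(x)$ be the optimal map from $\nu$ to $\mu_Q$ for the cost $|\cdot|_H^2$. Displacement convexity of entropy gives
\[
\int\mu_Q\log\mu_Q\ge\int\nu\log\nu+\E_\nu\nabla\log\nu\cdot(z-x).
\]
Add to this the expectation of the previous inequality, and use Cauchy--Schwarz:
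\[
\KL(\nu)+\tr(QG(\nu))\le\er(Q)+\sqrt{\Fi_S(\nu)}\;W_H(\nu,\mu_Q).
\]
By Lemma~\ref{lem:transport}, the last term is at most $\frac\xi2(\KL(\nu)+\er(Q)+b)+\frac\alpha{2\xi}\Fi_S(\nu)$.
\end{proof}

For $\nu=\mu$, this and Lemma~\ref{lem:erosion}(b) give $G(\mu)\preceq O(\kappa^2)\Sigma^{-1}$, a reverse of the Cram\'er--Rao inequality $nG(\mu)\succeq\Sigma^{-1}$.

The cost of a step is governed by the size of the gradient. The proof of the next lemma is in Appendix~\ref{app:step}.

\begin{lem}\label{lem:step}
Suppose $H=S^{-1}$ has slack at most $nL^{O(1)}$, that $\max_i|a_i|_S^2\le nL^{O(1)}$, and that $x$ has density at most $e^{nL^{O(1)}}$ with respect to $\mu$. A proximal step from $x$ to $x'$ can be implemented so that the joint distribution of $(x,x')$ has negligible error. It never uses more than $nL^{O(D)}$ evaluations, and in expectation it uses at most
\[
n^{1/D}L^{O(D)}\big(1+\eta\,\E|\nabla F(x')|_S^2\big)+nL^{O(D)}\dis .
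\]
\end{lem}

\subsection{Inner loop: one walk}

Fix a call $\mathsf{Walk}(x_0,H,b)$, and condition on the metrics $H^{(j)}$ computed so far. We will maintain three invariants.
\begin{enumerate}
\item[(A)] $H$ has slack $b$, and $H\succeq H_0/4b_0$.
\item[(B)] The distribution of $x_0$ has relative entropy at most $b$.
\item[(C)] $\lambda_d(H^{-1})\le An/d$ for all integers $d$ with $b\le d\le n$.
\end{enumerate}
By (A), each $H_t$ has slack at most $\Lambda b$, so Lemmas~\ref{lem:transport} and~\ref{lem:hwi} apply with $\alpha=L^{O(1)}$. Also $|a_i|^2_{S_t}\le nL^{O(1)}$ for all $i$. Since $E_0\subseteq K$, we have $\lambda_1(H^{-1})\le e^{O(L)}$.

Let $\omega_t$ be the list of times and facets of the active updates before step $t$. Let $\widehat\omega_t$ be the list of updates of both kinds. Then $\omega_t$ determines $S_t$, and $\widehat\omega_t$ determines $S_t$ and $\widehat S_t$. Write $\nu_t$ and $\widehat\nu_t$ for the distributions of $x_t$ given $\omega_t$ and given $\widehat\omega_t$. Write $\dis_t$ for the dissipation of step $t$ given $\omega_t$.

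A walk has at most $e^{O(\Lambda bL)}$ possible active histories, and for a fixed history each step preserves $\mu$. Summing over the histories of this walk and of the earlier walks in $\mathsf{Source}$, we see that each $x_t$ has density at most $e^{nL^{O(1)}}$ with respect to $\mu$. The same holds given $\omega_t$, except on histories of negligible total probability. So Lemma~\ref{lem:step} applies. Also $\mu(\|x\|\ge s)\le2^{n/2}e^{-ns^2/4}$. We can therefore choose $\Gamma=L^{O(1)}$ so that
\begin{equation}\label{eq:tail}
\E\big[\|x_t\|^2\,\mathbf 1(\|x_t\|>\Gamma)\big]\text{ is negligible.}
\end{equation}

\begin{lem}\label{lem:conv}
Assume (A) and (B). For any constant $c_0$, if $T$ is a large enough power of $L$, then:
\begin{enumerate}
\item[(a)] $\sum_t\E\dis_t\le bL^{O(1)}$, $\;\E\Fi_{S_\tau}(\nu_\tau)\le b$, and $\E\Fi_{S_\tau}(\widehat\nu_\tau)\le n$.
\item[(b)] The distribution of $x_\tau$ has relative entropy at most $bL^{-c_0}$.
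\item[(c)] $\tr(Q\,\E\widehat H)\le3\er(Q)+\Lambda b$ for all $Q\succeq0$.
\item[(d)] The expected number of passive updates is $O(nL)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\bar G=\E G(\nu_\tau)$. Given $x_t$ and the past, the expected passive increment at step $t$ is at most $vv^\top/nN$. Thus $\E M\preceq\bar G$ at the end, and $\E\widehat H\preceq e^{O(L)}H$. Each passive update doubles $\det(H_t+M)$. Concavity of $\log\det$ proves (d).

Consider the expected relative entropy of the current point given the active history. Step $t$ lowers it by at least $\E\dis_t$. Revealing whether an update occurred, and which, raises it by $I(x_t;\omega_{t+1}|\omega_t)\le\mathsf H(\omega_{t+1}|\omega_t)$. Therefore
\[
\sum_t\E\dis_t\le b+\mathsf H(\omega_{N+1})=O(\Lambda bL).
\]
Since $N\eta=T$, Lemma~\ref{lem:prox} gives $\E\Fi_{S_\tau}(\nu_\tau)=O(\Lambda bL/T)$. By (d), we have $\mathsf H(\widehat\omega_{N+1})\le nL^{O(1)}$. The same argument with $\widehat\omega$ gives $\E\Fi_{S_\tau}(\widehat\nu_\tau)\le nL^{O(1)}/T$. This proves (a).

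Apply Lemma~\ref{lem:hwi} to $\nu_\tau$ and $H_\tau$ with $\xi=L^{-c_0}/4\Lambda$, and take expectations. For large $T$,
\[
\tfrac12\E\,\KL(\nu_\tau)+\tr(Q\bar G)\le2\er(Q)+\tfrac12bL^{-c_0}.
\]
Taking $Q=0$ and using convexity of relative entropy proves (b). For (c), add the contributions of $H$, of the active updates and of $M$. They are at most $\er(Q)+b$, $\Lambda b/2$ and $2\er(Q)+b$.
\end{proof}

Next we bound the cost. The active updates compensate for the directions about which (C) says nothing.

\begin{lem}\label{lem:cost}
Assume (A)--(C). The walk reaches its limit of $\Lambda b$ active updates with probability $O(L/\Lambda)$. The expected number of evaluations made before it ends or reaches this limit is $n^{2+1/D}L^{O(D)}$.
\end{lem}

\begin{proof}
Put $\gamma=b/An$ and $S_t^\sharp=(H_t+\gamma\Sigma^{-1})^{-1}$. Define
\[
\Psi_t=\log\det S_t-\log\det S_t^\sharp=\sum_d\log(1+\gamma\lambda_d(S_t))\ge0 .
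\]
This potential never increases. By (C), $\Psi_1\le O(bL)+\sum_{b\le d\le n}b/d=O(bL)$.

The matrix $\gamma S_t^\sharp$ is at most $\Sigma$, and $\tr(\gamma S_t^\sharp\Sigma^{-1})\le\Psi_t$. Hence $Q=c\kappa^{-2}\gamma S_t^\sharp$ has $\er(Q)=O(bL)$, by Lemma~\ref{lem:erosion}(b). Lemma~\ref{lem:hwi} with $\xi=1$, together with Lemma~\ref{lem:conv}(a), gives
\begin{equation}\label{eq:sharp}
\E|\nabla F(x_\tau)|^2_{S_\tau^\sharp}\le\frac{n\kappa^2}{c\gamma}\,bL^{O(1)}=n^2L^{O(1)}.
\end{equation}

Call step $t$ \emph{useful} if $\|x_t\|\le\Gamma$, $|a|_{S_t}\ge1$ and $|a|^2_{S_t^\sharp}\le\frac12|a|^2_{S_t}$. On any other step with $\|x_t\|\le\Gamma$, we have $|v|^2_{S_t}\le n^2\Gamma^2+2|v|^2_{S_t^\sharp}$. By \eqref{eq:tail} and \eqref{eq:sharp}, the expected sum of $|v|_{S_t}^2$ over steps that are not useful is at most $n^4L^{O(1)}$. This bound does not depend on $\Xi$, and we take $\Xi$ to exceed it. These steps then cause at most $b$ active updates in expectation.

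An active update on a useful step lowers $\Psi$ by
\[
\log\frac{1+|a|^2_{S_t}}{1+|a|^2_{S_t^\sharp}}\ge\log\frac43 .
\]
So there are $O(bL)$ such updates, and Markov's inequality proves the first claim.

On a useful step, $\frac b\Xi|v|^2_{S_t}\le1$ if $\Xi$ is large enough. Until the limit is reached, such a step causes an update with probability at least $\frac b{2\Xi}|v|^2_{S_t}$. It follows that the expected sum of $|v|_{S_t}^2$ over all steps before the limit is $O(L\Xi)$. Now sum Lemma~\ref{lem:step} over these steps and use Lemma~\ref{lem:conv}(a). The normals cost a further $n^2L^{O(1)}$ evaluations in expectation.
\end{proof}

The last lemma shows that the returned matrix satisfies (C) with a much better constant and for smaller $d$. Put $\sigma=32\Lambda\ell$.

\begin{lem}\label{lem:short}
Assume (A)--(C), and let $d$ be an integer with $b/4\ell\le d\le n$. With $\lambda=An/\sigma d$,
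\[
\P\big(\lambda_d(\widehat H^{-1})\ge\lambda\big)\le L^{-6}.
\]
\end{lem}

\begin{proof}
Use coordinates in which $\Sigma=I$. Let $\mathcal B_t$ be the event $\lambda_d(\widehat S_t)\ge\lambda$. Since $\widehat S_t$ decreases with $t$, it suffices to bound $p=\P(\mathcal B_\tau)$. Write $x=x_\tau$ and $W=(\tau,\widehat\omega_\tau)$.

\emph{Test directions.} Let $\Pi$ project onto the eigenvectors of $H^{-1}$ with eigenvalue at least $\lambda/2$. By (C), its rank $d_0$ is at most $2\sigma d$. On $\mathcal B_t$, let $V_t$ be the $n\times d$ matrix whose columns are the top $d$ unit eigenvectors of $\widehat S_t$, each multiplied by the square root of its eigenvalue. Off $\mathcal B_t$, let $V_t=0$. Write $V=V_\tau$. On $\mathcal B_\tau$,
\[
VV^\top\preceq S_\tau,\qquad V^\top V\succeq\lambda I,\qquad V^\top HV\preceq I .
\]
Since $H\succeq\frac2\lambda(I-\Pi)$, it follows that $V^\top\Pi V\succeq\frac\lambda2I$. Set $\Theta=\Pi V(V^\top\Pi V)^{-1}$ on $\mathcal B_\tau$, and $\Theta=0$ otherwise. Both $V$ and $\Theta$ are functions of $W$. On $\mathcal B_\tau$,
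\begin{equation}\label{eq:theta}
\Theta^\top V=I,\qquad\Theta=\Pi\Theta,\qquad\Theta^\top\Theta\preceq\tfrac2\lambda I .
\end{equation}

\emph{The gradient is small in these directions.} Consider $\Phi_t=\log\det(I+\widehat S_t/\lambda)$. It is nonnegative and never increases, and (C) gives $\Phi_1=O(\sigma dL)$. A passive update adds $ww^\top$ with $|w|_{\widehat S_t}=1$. With $S'=(\widehat S_t^{-1}+I/\lambda)^{-1}$, it lowers $\Phi$ by
\[
\log\frac2{1+|w|^2_{S'}}\ge\frac12\,w^\top(\widehat S_t-S')w\ge\frac14|V_t^\top w|^2 .
\]
If $\|x_t\|\le\Gamma$ and $T$ is large, then $|v|^2_{\widehat S_t}\le nN$, so the update has probability at least $|v|^2_{\widehat S_t}/2nN$. Summing over $t$ gives
\[
\E\big[|V^\top\nabla F(x)|^2\,\mathbf 1(\|x\|\le\Gamma)\big]\le8n\Phi_1 .
\]
Let $\phi$ be $\nabla F(x)$ with the factor $\|x\|$ rounded down to a multiple of $e^{-2L}$, and let $\phi=0$ if $\|x\|>\Gamma$. Because there are only $m$ facets,
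\[
\mathsf H(\phi)=O(L),\qquad \E|V^\top\phi|^2=O(n\sigma dL).
\]
Let $\psi=\log(d\widehat\nu_\tau/d\mu)$ and $e=\nabla F-\phi-\nabla\psi$. By \eqref{eq:tail} and Lemma~\ref{lem:conv}(a), $\E|V^\top e|^2=O(n)$.

\emph{Integration by parts.} Let $y_s=\sqrt s\,\Theta^\top x+g$, with $g$ standard Gaussian, and let $r_s=\Theta^\top x-\E[\Theta^\top x|W,y_s]$. Given $(W,y_s)$, the density of $x$ is proportional to $\exp(-F+\psi-\frac12|y_s-\sqrt s\Theta^\top x|^2)$. The vector field $Vr_s$ has divergence $d$ on $\mathcal B_\tau$ and vanishes off it. Integrating by parts,
\begin{equation}\label{eq:ibp}
pd=\E[V^\top\phi\cdot r_s]+\E[V^\top e\cdot r_s]+s\,\E|r_s|^2 .
\end{equation}
Put $\delta(s)=\E\big|\E[r_s|W,y_s,\phi]\big|^2$. This is the decrease in the mean squared error of estimating $\Theta^\top x$ when $\phi$ is revealed. Let $s_0=nL^{c_1}/d$ and $\mathcal I=I(x;y_{s_0}|W)$. Lemma~\ref{lem:immse}, applied with and without conditioning on $\phi$, gives
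\[
\int_0^{s_0}\E|r_s|^2\,ds=2\mathcal I,\qquad\int_0^{s_0}\delta(s)\,ds=2I(\phi;y_{s_0}|W)\le2\mathsf H(\phi).
\]
The first integrand is nonincreasing. So some $s\in[s_0/2,s_0]$ has $\E|r_s|^2\le4\mathcal I/s_0$ and $\delta(s)\le4\mathsf H(\phi)/s_0$. The first term of \eqref{eq:ibp} is at most $(\E|V^\top\phi|^2\,\delta(s))^{1/2}$. The second is at most $\E|V^\top e|^2/s_0+s_0\E|r_s|^2/4$. Therefore
\begin{equation}\label{eq:p}
p\le O\big(\sqrt{\sigma L^{2-c_1}}\big)+O(L^{-c_1})+5\mathcal I/d .
\end{equation}

\emph{The information is small.} Put $u=2s_0/\lambda=2\sigma L^{c_1}/A$. Let $y=\sqrt u\,\Pi x+g'$, viewed in $\R^{d_0}$, with $g'$ an independent standard Gaussian. By \eqref{eq:theta}, given $W$ one can simulate $y_{s_0}$ from $y$. Hence $\mathcal I\le I(x;y|W)\le h(y)-h(g')$.

Let $\pi$ be the density that $y$ would have if $x\sim\mu$. It is logconcave, and $h(\pi)-h(g')\le ud_0/2$ because $\Sigma=I$. By Lemma~\ref{lem:conv}(b), the distribution of $y$ has relative entropy at most $bL^{-c_0}$ with respect to $\pi$. Use $h(y)\le\E[-\log\pi(y)]$, then \eqref{eq:dv} and Lemma~\ref{lem:fmw}. For $0<\xi\le1/2$ we get
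\[
\frac{\mathcal I}d\le\frac{ud_0/2+\xi d_0+bL^{-c_0}/\xi}{d}\le\sigma u+2\sigma\xi+\frac{4\ell L^{-c_0}}\xi .
\]
Choose $c_1$ and $1/\xi$ large, then $A$, then $c_0$. The right side of \eqref{eq:p} is then at most $L^{-6}$.
\end{proof}

\subsection{Outer loop: halving the slack}

\begin{lem}\label{lem:outer}
Except with negligible probability, (A) and (B) hold at every stage $j\le j^*$ of Algorithm~\ref{alg:outer}. With probability at least $0.8$, (C) also holds at every stage and the algorithm finishes within a fixed budget of $n^{2+1/D}L^{O(D)}$ evaluations.
\end{lem}

\begin{proof}
At stage $0$, (A) and (B) hold by the choice of $b_0$, and (C) is vacuous. Suppose (A) and (B) hold for $H^{(j)}$ and $b=b_j$. Lemma~\ref{lem:conv}(b) gives (B) at the next stage.

For (A), let $\bar H=\E\widehat H$. The matrices $Y_i=\bar H^{1/2}(\widehat H^{[i]}+\bar H)^{-1}\bar H^{1/2}$ are independent and lie between $0$ and $I$. By operator convexity of the inverse, $\E Y_i\succeq I/2$. The matrix Chernoff bound \cite{Tro12} shows that their average is at least $I/4$, except with negligible probability. In that case
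\[
\Big(\frac1\ell\sum_i(\widehat H^{[i]})^{-1}\Big)^{-1}\preceq4\bar H .
\]
Lemma~\ref{lem:conv}(c) now gives $\tr(QH^{(j+1)})\le\frac14+\er(Q)+\frac b4\le\er(Q)+\frac b2$.

Suppose (C) holds as well, and that the event in Lemma~\ref{lem:short} does not occur for any of the $\ell$ walks and any power of two $d$ in its range. Given $d'$ with $b/2\le d'\le n$, let $d$ be the largest power of two not exceeding $\lceil d'/\ell\rceil$. Then $d\ge d'/2\ell\ge b/4\ell$. By Weyl's inequalities,
\[
\lambda_{d'}\big((H^{(j+1)})^{-1}\big)\le16\Lambda\max_i\lambda_d\big((\widehat H^{[i]})^{-1}\big)\le\frac{16\Lambda An}{\sigma d}\le\frac{An}{d'} .
\]
This is (C) at the next stage.

In total there are $O(L^5)$ walks and $O(L^5)$ applications of Lemma~\ref{lem:short}. So with probability $1-O(1/L)$, (C) always holds and no walk reaches its limit of active updates. By Lemma~\ref{lem:cost}, the expected cost up to the first such failure is $n^{2+1/D}L^{O(D)}$. Take ten times this bound as the budget.
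\end{proof}

\begin{thm}\label{thm:core}
Suppose $-K\subseteq\kappa K$. With $n^{2+1/D}L^{O(D)}$ evaluations, we can find, except with negligible probability, a matrix $H$ with slack $1$ and $\lambda_d(H^{-1})\le\ell An/d$ for all $d$. With the same expected number of evaluations, we can output a point whose distribution is within total variation distance $\varepsilon/2$ of $\mu$.
\end{thm}

\begin{proof}
Run Algorithm~\ref{alg:outer} independently $10\ell$ times, abandoning any run that exceeds its budget. Except with negligible probability, at least $\ell+1$ runs finish. Take the point $x$ from the first of these, and let $H=S^{-1}$ be the average of the matrices from the next $\ell$.

Each of these matrices has slack $1$, so $H$ does too. Each satisfies (C) with $b=1$ with probability at least $0.8$. If one of them does, then $\lambda_d(S)\le\ell An/d$ for all $d$.

The point $x$ is independent of $H$. Conditioning on its run finishing at most doubles its density. So, after discarding a negligible event, it has relative entropy $O(1)$ and density at most $e^{nL^{O(1)}}$.

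From $x$, take $n^2L^{O(1)}$ proximal steps in the fixed metric $H$. Let $\nu_t$ be the distribution after step $t$. By Lemmas~\ref{lem:transport} and~\ref{lem:prox},
\[
\KL(\nu_t)\le\alpha\Fi_S(\nu_t)\le\frac{2\alpha}\eta\big(\KL(\nu_{t-1})-\KL(\nu_t)\big).
\]
The relative entropy thus decays geometrically, and Pinsker's inequality gives the accuracy.

For the cost, note that $Q'=S/\ell An$ satisfies $Q'\preceq\Sigma$ and $\tr(Q'\Sigma^{-1})=O(L)$. Lemmas~\ref{lem:erosion}(b) and~\ref{lem:hwi} give $\E_{\nu_t}|\nabla F|_S^2\le n^2L^{O(1)}(1+\Fi_S(\nu_t))$. We have $\sum_t\dis_t=O(1)$ and $\sum_t\Fi_S(\nu_t)=O(n^2)$. Summing Lemma~\ref{lem:step} proves the bound. Negligible events contribute negligibly, since each step has bounded cost.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}.]
Here $\kappa=1$ and $\Sigma=(1+2/n)\Cov(U)$. Take $H$ from Theorem~\ref{thm:core} and put $\mathsf T=(H/\alpha)^{1/2}$. Lemma~\ref{lem:transport} gives the upper bound on the covariance. The trace of its inverse is $O(\sum_d\lambda_d(H^{-1}))\le nL^{O(1)}$.
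\end{proof}

\subsection{Further improvement}

The number of facets enters in an essential way through the entropy of the active updates and through $\mathsf H(\phi)$ in Lemma~\ref{lem:short}. That lemma has no analogue for the Euclidean ball, where $G(\mu)$ is about $\Sigma^{-1}/n$. The following remains open.

\begin{conjecture}
Every symmetric convex body with $R/r\le n^{O(1)}$ can be sampled to constant total variation error with $n^{2+o(1)}$ membership queries.
\end{conjecture}

For polytopes with $2^{n^{o(1)}}$ facets, the remaining question is whether an $n^{o(1)}$-deep point can be found with $n^{2+o(1)}$ queries.

\section{Deep Points}\label{sec:deep}

We now drop the assumption $-K\subseteq\kappa K$. The \emph{gap} of a point at a facet is its distance to the hyperplane of that facet.

\begin{proof}[Proof of Theorem~\ref{thm:main}.]
Move the origin to the deep point, and write $K=\{a_i\cdot x\le1\}$. The gap of the centroid at any facet is at least $1/(n+1)$ times the width in that direction. So $K$ contains $B(0,r/(\chi(n+1)))$.

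The variable $1-a_i\cdot U$ is nonnegative and logconcave, with mean at most $\chi$. Put $\kappa=\chi\log(4em/\varepsilon)$. By \eqref{eq:ifr} and a union bound, $K'=K\cap(-\kappa K)$ contains all but an $\varepsilon/4$ fraction of $K$. It has at most $2m$ facets and satisfies $-K'\subseteq\kappa K'$. Membership in $K'$ takes two queries. Rescale, apply Theorem~\ref{thm:core} to $K'$, and redraw the radius.
\end{proof}

\begin{lem}\label{lem:avg}
The average of $\lceil16\log(m/\delta)\rceil$ independent uniform points of $K$ is $2$-deep with probability at least $1-\delta$. Moreover, if two logconcave distributions on $K$ are within total variation distance $1/2$, their mean gaps at any facet differ by a factor of at most $16$.
\end{lem}

\begin{proof}
Let $Y$ be a gap, scaled to have mean $1$. It is nonnegative and $\E Y^2\le2$. So an average of $k$ independent copies is below $1/2$ with probability at most $e^{-k/16}$. For the second claim, \eqref{eq:ifr} gives $\P(Y\le1/4)\le1/4$. Under the other distribution, $Y>1/4$ therefore has probability at least $1/4$.
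\end{proof}

As in \cite{LV06,JLLV}, we follow a family of bodies in $\tO(\sqrt n)$ phases. Only a deep point is carried from one phase to the next.

\begin{proof}[Proof of Corollary~\ref{cor:gen}.]
Assume $n\ge2$ and $x_0=0$. Define
\[
K_t=\{(x,w)\in\R^{2n}:\ x\in K,\ \|x\|_\infty+\|w\|_\infty\le t\}.
\]
This polytope has at most $m+4n^2$ facets. The marginal of $x$ is $p_t=Z_t^{-1}(t-\|x\|_\infty)_+^n\mathbf 1_K$, and $Z_t$ is logconcave in $t$. Since $K$ is star-shaped about $0$, under $p_t$ the variable $\|x\|_\infty/t$ is stochastically dominated by $\mathrm{Beta}(n,n+1)$. Hence
\[
\E\|x\|_\infty\le t/2,\qquad\E(1-\|x\|_\infty/t)^{-2}\le6 .
\]
Let $t'=(1+\delta)t$ with $\delta=1/(3\sqrt n)$, and put $u=\delta t/(t-\|x\|_\infty)$. Logconcavity gives $\log(Z_{t'}/Z_t)\le n\E_{p_t}u$. Therefore
\[
\KL(p_t\|p_{t'})\le n\,\E_{p_t}[u-\log(1+u)]\le3n\delta^2=\tfrac13 ,
\]
and the total variation distance is below $1/2$.

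It follows that a $2$-deep point of $K_t$ is $32$-deep in $K_{t'}$. For the facets coming from $K$, this is Lemma~\ref{lem:avg}. For an inequality $\pm x_i\pm w_j\le t'$, the two sides differ by at least $t/4$ at the given point and by at most $3t$ at the new centroid.

Start at $t=r/\sqrt n$, where $K_t$ is symmetric. In each phase, use Theorem~\ref{thm:main} and Lemma~\ref{lem:avg} to find a $2$-deep point of $K_t$, and then pass to $t'$. After $O(\sqrt nL_0)$ phases we have $t\ge3nR$, so $p_t$ is within distance $1/2$ of uniform on $K$. The $x$-part of the last point is then $32$-deep in $K$. Dividing the error among all the calls proves the corollary.
\end{proof}

\appendix

\section{Implementing a Proximal Step}\label{app:step}

We use rejection sampling where $F$ is nearly constant, and smaller proximal steps elsewhere. The test relies on the light lower tail of a convex function of a Gaussian; compare \cite{PV18}.

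\begin{proof}[Proof of Lemma~\ref{lem:step}.]
Let $k=\lceil(nL^{c_2})^{1/D}\rceil$ for a large constant $c_2$, and let $\eta_j=\eta k^{-j}$. For $0\le j\le D$, the procedure $\mathsf{Draw}(j,z,x)$ aims to sample $\mu_{j,z}\propto e^{-F}\gamma$, where $\gamma=N(z,\eta_jS)$. It works as follows.
\begin{enumerate}
\item Evaluate $F$ at $\ell$ samples from $\gamma$. Let $s_1\le s_2$ be the lower and upper empirical quartiles. Draw $\theta$ uniformly from $[1/\ell,2/\ell]$.
\item If $s_2-s_1\le\theta$ or $j=D$, propose $w\sim\gamma$ and accept with probability $\min\{1,e^{s_1-1-F(w)}\}$. Return the first accepted point, or return $x$ after $\ell$ rejections.
\item Otherwise \emph{split}. Repeat $k\ell$ times: draw $y\sim N(x,\frac{\eta_j}{k-1}S)$ and set $x\gets\mathsf{Draw}(j+1,\frac{z+(k-1)y}k,x)$. Return $x$.
\end{enumerate}
A proximal step draws $y\sim N(x,\eta S)$ and calls $\mathsf{Draw}(0,y,x)$. The full recursion tree uses at most $\mathcal N=O(\ell(k\ell)^D)=nL^{O(D)}$ evaluations.

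\emph{Accuracy.} Consider the full tree in which every call returns an exact sample. Each operation preserves the joint distribution that the current point and the active centers have at stationarity. So every input and output has density at most $e^{nL^{O(1)}}$ with respect to $\mu$. Up to negligible tails, these points and all centers $z$ have gauge at most $L^{O(1)}$. It suffices to show that each call in this tree has negligible error when its subcalls are exact.

Except with negligible probability, the empirical distribution function in step 1 is within $0.05$ of $P(s)=\gamma(F\le s)$. At depth $D$, the sampled values differ by at most $n^{3/2}\sqrt{\eta_D}L^{O(1)}\le1/\ell$, by the bound on $|a_i|_S$. So whenever step 2 runs, we have $P(s_1)\le0.3$ and $P(s_1+\theta)\ge0.7$. The function $P$ is logconcave, and hence $P(s_1-t)\le(3/7)^{t\ell/2}$ for $t\ge0$. It follows that $\mu_{j,z}(F<s_1-1)$ is negligible. Each proposal is accepted with constant probability, so step 2 has negligible error.

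Step 3 is the proximal sampler for the strongly logconcave density $\mu_{j,z}$. Each iteration contracts $W_H$ by a factor $1-1/k$ \cite{LST21,CCSW22}. The mean squared initial distance is $e^{O(L)}$, by the first claim of Lemma~\ref{lem:transport}. After $k\ell-1$ iterations it is negligible. The Gaussian noise in the last iteration turns this into a negligible total variation error.

\emph{Cost.} Suppose a call splits and its empirical distribution function is accurate. Then $\gamma(F\le s_1)\ge0.2$ and $\gamma(F\ge s_1+1/\ell)\ge0.2$. So $\mu_{j,z}$ and $\gamma$ are at total variation distance $\Omega(1/\ell)$. Pinsker's inequality and the Gaussian log-Sobolev inequality give $\eta_j\E_{\mu_{j,z}}|\nabla F|_S^2=\Omega(\ell^{-2})$. Up to a negligible term, the probability of splitting is thus $O(\ell^2\eta_j\E_{\mu_{j,z}}|\nabla F|_S^2)$.

First suppose that the input $x$ of the top call is distributed as $\mu_y$ given $y$. Then every output in the exact tree has the distribution of $x'$. There are $(k\ell)^j$ positions at depth $j$, so the expected number of splits is at most $L^{O(D)}\eta\,\E|\nabla F(x')|_S^2$, plus a negligible term. Each split creates $k\ell$ calls, which gives the first term of the bound.

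The actual distribution of $(y,x)$ has relative entropy $\dis$ with respect to the one just considered. Apply \eqref{eq:dv} to the conditional expected cost divided by $\mathcal N$, and use $e^t\le1+2t$ on $[0,1]$. The actual expected cost is at most twice the cost above, plus $\mathcal N\dis$.
\end{proof}

\paragraph{Evaluations from membership.}
We use bisection and finite differences, as in \cite{LSV18}. Bisection along a ray gives $\|x\|$ to accuracy $e^{-L^5}$ with $L^{O(1)}$ queries. Derivatives are needed only at points that were drawn from a Gaussian with covariance at least $e^{-O(L)}I$. Except with negligible probability, no such point is within distance $e^{-\ell}$ of one of the $m^2$ hyperplanes $(a_i-a_j)\cdot x=0$. The gauge is then linear near the point, and finite differences give its derivatives to accuracy $e^{-L^4}$.

Sums, inverses and the normalized update in Algorithm~\ref{alg:walk} do not amplify relative errors in the Loewner order. So the errors in the metrics only add up, and they stay negligible. Corresponding Gaussian draws in the exact and approximate algorithms can therefore be coupled to coincide. Every remaining decision compares a computed number with a threshold, and the threshold or the number has a bounded density there. These decisions also coincide, except with negligible probability.

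\section{Proofs of the Erosion and Transport Bounds}\label{app:geo}

\begin{proof}[Proof of Lemma~\ref{lem:erosion}.]
First let $K'\subseteq K$ be a convex body with centroid $\bar u+\Delta$. For a normal $a$, put $s=1-a\cdot\bar u$ and $s'=s-a\cdot\Delta$. Both lie in $[0,2\kappa]$. Apply Theorem~\ref{thm:logbm} to the centered translates of $K$ and $K'$, and translate the resulting body by $\bar u+\Delta/2$. Its points satisfy
\[
a\cdot x\le\sqrt{ss'}+1-\frac{s+s'}2=1-\frac{(\sqrt s-\sqrt{s'})^2}2\le1-\frac{(a\cdot\Delta)^2}{16\kappa^2}.
\]
Since $1-t\le\sqrt{1-t}$ on $[0,1]$, we obtain
\begin{equation}\label{eq:cap}
\er\Big(\frac{\Delta\Delta^\top}{32\kappa^2}\Big)\le\frac12\log\frac{\vol K}{\vol K'} .
\end{equation}

For (a), put $p=\KL(\nu\|\mathrm{Unif}(K))+1$. The set $Z=\{\Delta:\er(\Delta\Delta^\top/32\kappa^2)\le p\}$ is closed and convex. Fix $\theta\ne0$, and let $h=\sup_{\Delta\in Z}\theta\cdot\Delta$ and $Y=\theta\cdot(U-\bar u)$. Applying \eqref{eq:cap} to the cap of relative volume $e^{-2p}$ in direction $\theta$ gives $\P(Y\ge h)\le e^{-2p}$. The tail of $Y$ is logconcave, and $\P(Y\ge0)\ge1/e$ by Gr\"unbaum's inequality. So $\P(Y\ge th)\le e^{-pt}$ for $t\ge1$, and
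\[
\E e^{pY/2h}\le e^{p/2}+1\le e^p .
\]
By \eqref{eq:dv}, $\E_\nu Y\le4h$. This holds for all $\theta$, so the displacement $\Delta$ of the mean of $\nu$ lies in $4Z$. This proves (a) with $c=1/512$.

For (b), first suppose $Q\preceq\Cov(U)$, and use coordinates with $\Cov(U)=I$. Observe $y=Q^{1/2}U+g$, with $g$ standard Gaussian, and put $\Delta=\E[U|y]-\bar u$. Comparison with the best linear estimator gives
\[
\E\Delta\Delta^\top\succeq Q(I+Q)^{-1}\succeq Q/2 .
\]
The posterior distributions have average relative entropy $I(U;y)\le\frac12\tr Q$. Part (a) and convexity of $\er$ give $\er(Q/1024\kappa^2)\le\frac12\tr Q+1$.

In general, $\Sigma=\E\rho^2\,\Cov(U)+\mathrm{Var}(\rho)\,\bar u\bar u^\top\preceq PP^\top$, where $P=[\sqrt3\,\Cov(U)^{1/2},\ \bar u/\sqrt n]$. If $Q\preceq\Sigma$, then $Q^{1/2}=PB$ for $B=P^\top(PP^\top)^{-1}Q^{1/2}$. This matrix satisfies $B^\top B\preceq I$ and $\tr(B^\top B)\le\tr(Q\Sigma^{-1})$. Separating its last row gives
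\[
Q\preceq6Q_1+\frac{2\bar u\bar u^\top}n,\qquad Q_1\preceq\Cov(U),\qquad\tr(Q_1\Cov(U)^{-1})\le\tr(Q\Sigma^{-1}).
\]
Since $|a_i\cdot\bar u|\le\kappa$, comparison with a dilate of $K$ shows that $\er(\bar u\bar u^\top/4\kappa^2n)\le1$. Convexity and monotonicity of $\er$ finish the proof, after decreasing $c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transport}.]
Use coordinates with $H=I$. By Lemma~\ref{lem:erosion}(a) and the definition of slack, any distribution $\nu$ on $K$ with mean $\bar u+\Delta$ satisfies
\[
|\Delta|^2=O(\kappa^2)\big(\KL(\nu\|\mathrm{Unif}(K))+b\big).
\]
Taking $\nu$ uniform on $(K+x)/2$ gives $|x-\bar u|^2=O(\kappa^2(n+b))$ for every $x\in K$, including $x=0$. This proves the first claim. Taking $\nu$ uniform on a cap bounds the quantiles of linear functions. Together these give, for unit $\theta$ and $p\ge1$,
\[
\|\theta\cdot(U-\bar u)\|_{L^p}=O\big(\kappa\sqrt{\min(p,n)+b}\big).
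\]
For $X=\rho U$, write $X-\E X=\rho(U-\bar u)+(\rho-\E\rho)\bar u$. Since $\E\rho=O(1)$ and $\|\rho-\E\rho\|_{L^p}=O(\sqrt{p/n})$,
\[
\|\theta\cdot(X-\E X)\|_{L^p}=O\big(\kappa\sqrt{1+b/n}\,\sqrt{p+b}\big).
\]
If $b=1$, this says that $X$ is subgaussian. The last claims of the lemma then follow from the case $p=2$ and from Theorem~\ref{thm:lsi}.

For general $b$, the function $\mathcal L(\theta)=\log\E e^{\theta\cdot(X-\E X)}$ satisfies $\mathcal L(\theta)\le a^2|\theta|^2+b'$, with $a^2=O(\kappa^2(1+b/n))$ and $b'=O(b)$. We remove the additive term by a tilt. Let $\theta_*$ maximize $\mathcal L(\theta)-2a^2|\theta|^2$. The maximum is nonnegative, so $a^2|\theta_*|^2\le b'$ and $\mathcal L(\pm\theta_*)\le2b'$. Maximality also gives
\[
\mathcal L(\theta_*+\theta)-\mathcal L(\theta_*)-\nabla\mathcal L(\theta_*)\cdot\theta\le2a^2|\theta|^2\qquad\text{for all }\theta .
\]
Thus $\mu_*\propto e^{\theta_*\cdot x}\mu$ satisfies the hypothesis of Theorem~\ref{thm:lsi}. For any $\nu$, inequality \eqref{eq:dv} gives
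\[
\KL(\nu\|\mu_*)=\KL(\nu)-\E_\nu\,\theta_*\cdot(x-\E X)+\mathcal L(\theta_*)\le2\KL(\nu)+4b' .
\]
Apply Theorem~\ref{thm:lsi} to $\nu_1$ and to $\nu_2$, and use the triangle inequality through $\mu_*$.
\end{proof}

\end{document}
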